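# The Diameter of the Weighted Nearest Neighbor Interchange Distance and the Price of Parallel Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two weighted phylogenies on $n$ taxa at finite nni-distance have the same internal edge-weights $w_1\le\dots\le w_{n-3}$. Let $W$ be their sum and put

$$\Phi_p=W+n\log n\Big(w_p+\sum_{i>p}\frac{w_i}{i\log^2 i}\Big).$$

We prove that for every sequence of weights the largest nni-distance is $\Theta(\Phi_1)$, with absolute constants. We then allow operations on node-disjoint edges to be executed in the same round. For every $1\le p\le n-3$, any two such phylogenies are joined in $O(\frac np\log n)$ rounds at cost $O(\Phi_p)$. For almost all target topologies this trade-off is optimal up to constant factors in both quantities. The construction takes polynomial time. It approximates the nni-distance with constant expected ratio when the internal edges of two arbitrary trees are matched in advance and each matched pair receives an independent exponential weight.

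## 1 Introduction

A *phylogeny* describes the descent of a set of *taxa* by a tree whose leaves are the taxa and whose internal nodes have degree 3. In a *weighted* phylogeny each edge also records an amount of evolutionary change. A classical way to compare two phylogenies is to rearrange one into the other by *nearest neighbor interchanges* (nni) [Rob71]. Such an operation exchanges two subtrees across an internal edge and is charged the weight of that edge.

The operations move edges around but never alter their weights. Every multiset of weights therefore defines its own space of trees. We ask how the diameter of this space depends on the multiset. For equal weights, an average edge has to be used about $\log n$ times. For unequal weights, one may hope to carry a few light edges through the tree and let them do most of the work.

This raises a second question. Operations on disjoint edges can be executed simultaneously, but a few light edges can perform only a few operations at a time. How much more does a transformation cost when it has to be fast?

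### 1.1 Previous Results

For unit weights the largest nni-distance is $\Theta(n\log n)$ [CW82, STT92, LTZ96]. The lower bound rests on the short encodings of Sleator, Tarjan and Thurston [STT92].

For weighted phylogenies with total internal weight $W$, DasGupta, He, Jiang, Li, Tromp and Zhang [DHJ+00] construct a transformation of cost $O(W\log n)$. They also show that the distance is at least $W$ if there are no *good edge-pairs*, and they obtain approximation ratio $4(1+\log n)$. Hon et al. [HKL+02] accelerated the detection of such pairs. Gast and Hauptmann [GH12] study the computation of the transformation on a PRAM, again with ratio $O(\log n)$. These bounds leave a logarithmic gap between $W$ and $W\log n$.

Simultaneous operations have been studied without weights. Rafi and Tao [RT13] proved that $O(\log n)$ rounds connect any two leaf-labeled trees. For edge-labeled triangulations of a convex polygon, where only planar moves are allowed, Bose et al. [BLPV18] gave a bound of $O(\log^2 n)$ rounds.

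### 1.2 Our Work

Let $N=n-3$ and let $w=(w_1\le\dots\le w_N)$ be the internal edge-weights. For $1\le p\le N$ define

$$\Phi_p(w)=W+n\log n\left(w_p+\sum_{i=p+1}^{N}\frac{w_i}{i\log^2 i}\right).$$

We transform any phylogeny with these weights into any other in $O(\frac np\log n)$ rounds at cost $O(\Phi_p)$ (Theorem 2). The construction needs only the order of the weights.

Conversely, there is a constant $c>0$ such that, from every starting tree and for almost every target topology, a transformation with at most $c\frac np\log n$ rounds costs $\Omega(\Phi_p)$ (Theorem 3). For $p=1$ this holds with no restriction on the rounds. Hence the diameter is $\Theta(\Phi_1)$ for every $w$.

| Internal weights | $W$ | Diameter |
|---|---|---|
| all equal to $1$ | $\Theta(n)$ | $\Theta(n\log n)$ |
| $m$ weights at most $1/\log n$, the others $1$, with $2\le m\le N/2$ | $\Theta(n)$ | $\Theta(n\log n/\log m)$ |
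| $w_i=i/n$ | $\Theta(n)$ | $\Theta(n)$ |

In the last case the worst-case cost with $t$ rounds is $\Theta(n+n\log^2 n/t)$, once $t$ exceeds a constant multiple of $\log n$. So $O(\log n)$ rounds are enough to reach the target, but linear cost requires $\Omega(\log^2 n)$ rounds. The same is true with high probability for independent uniform or exponential weights.

For pairs without good edge-pairs we obtain approximation ratio $O(\Phi_1/W)$. This is constant as soon as $n^{\Omega(1)}$ edges are lighter than the average by a factor $\log n$. For equal weights it remains $O(\log n)$. Our rounds measure the transformation itself. The transformation is computed in sequential polynomial time, and we claim no PRAM bound.

The guiding idea is that light edges behave like fast memory. Summing lower bounds over thresholds is the method of Aggarwal, Alpern, Chandra and Snir [AACS87] for hierarchical memory, and our square-root recursion is modeled on sorting algorithms for such memories [AACS87, FLPR99]. In a tree the fast memory is part of the object being rearranged, and moving it has a cost. For the lower bound we extend the encoding of [STT92] to sequences with an unlimited number of operations on some edges.

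Section 2 fixes the notation. Section 3 contains the construction, Section 4 the lower bound, and Section 5 the consequences for approximation.

## 2 Preliminaries

Throughout, $n\ge4$ and logarithms are binary.

**Definition 1.** A *topology* on $n$ taxa is a tree whose internal nodes have degree 3 and whose leaves are labeled bijectively by the taxa. A *weighted phylogeny* is a topology with positive edge-weights. An edge is *internal* if it joins two internal nodes.

**Definition 2.** An *nni-operation* on an internal edge $e$, the *operating edge*, exchanges a subtree attached to one end of $e$ with a subtree attached to the other end. Each subtree moves together with its attaching edge. The *cost* is the weight of $e$. The *nni-distance* $d_{nni}(T_1,T_2)$ is the least total cost of a sequence of operations leading from $T_1$ to $T_2$.

Edges at leaves are never operating edges and stay with their taxa. We assume that their weights agree in the two trees and ignore them. Let $\mathcal P(w)$ be the set of phylogenies on the given taxa with internal weights $w$.

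In each tree we number the internal edges $1,\dots,N$ so that edge $i$ has weight $w_i$. Edges keep their numbers under operations. Ties are broken arbitrarily: the upper bound reaches the target with any prescribed numbering, and the lower bound uses only its topology.

**Definition 3.** A *round* is a set of operations whose operating edges are pairwise node-disjoint. Such operations commute. A *schedule* is a sequence of rounds, and its cost is the total cost of its operations.

**Definition 4** ([DHJ+00]). An internal edge of $T_1$ and one of $T_2$ form a *good edge-pair* if they have equal weight and induce the same partitions of the taxa and of the multiset of edge-weights.

Operations on edges other than $e$ do not change which taxa and edges lie on either side of $e$. So if there is no good edge-pair, every internal edge must be operated on, and $d_{nni}\ge W$.

**Lemma 1.**

(a) For integers $a\ge1$ we have $\sum_{i>a}1/(i\log^2 i)=O(1/\log(a+1))$. For large $a$, the terms with $a<i\le a^{3/2}-2$ sum to $\Omega(1/\log a)$.

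(b) $n\log n\sum_{\sqrt n<i\le N}w_i/(i\log^2 i)=O(W)$.

(c) If $p\le q\le N$ and $q$ is bounded by a constant, then $\Phi_q=O(\Phi_p)$.

*Proof.* For (a), compare with the integral $\int dx/(x\log^2x)=-\ln 2/\log x$.

In (b) we may assume that $n$ is large. The weights increase while their coefficients decrease. By Chebyshev's sum inequality, the sum is at most the average weight in this range, $O(W/n)$, times the sum of the coefficients, $O(1/\log n)$.

For (c), if $p<q$ then $w_q$ occurs in the sum in $\Phi_p$ with a coefficient bounded below by a constant. ∎

### 2.1 Rooted Trees and the Algorithm of Rafi and Tao

For the construction we remove one fixed taxon and take its neighbor as the root. A rooted binary tree with $k\ge2$ leaves has $k-2$ internal edges. We write $(A,B)$ for the tree whose root has the subtrees $A$ and $B$, in either order. A subscript names the edge above a subtree. Every operation has the form

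$$((A,B)_e,C)\longrightarrow(A,(B,C)_e).\tag{1}$$

A *cherry* is a subtree with two leaves. A tree is *linear* if every internal node has a leaf as a child.

A schedule for a subtree can be run inside the whole tree. We may also regard a subtree as a single leaf, in which case neither its edges nor the edge above it are operated on.

We use one published result as a subroutine. Its proof is an explicit sorting algorithm, which runs in polynomial time.

**Theorem 1** ([RT13, Theorem 3.1]). *Any rooted binary tree with $k$ labeled leaves can be transformed into any other rooted topology on these leaves in $O(\log k)$ rounds.*

The theorem does not control where the internal edges end up. Since an edge is used at most once per round, the cost is $O(\log k)$ times the total internal weight.

## 3 Construction of the Schedule

We first develop rearrangements that use every edge only a bounded number of times. They serve to bring light edges to the places where they are needed.

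**Definition 5.** A schedule on a rooted tree with $k$ leaves is *cheap* if it has $O(\log k)$ rounds and each edge is the operating edge $O(1)$ times.

A cheap schedule costs at most a constant times the internal weight of the tree. Reversals and concatenations of boundedly many cheap schedules are cheap.

### 3.1 Linearizing and Reshaping Trees

The next lemma combines tree contraction [MR85] with rotation onto a spine [CW82]. See [GHN+03] for the round bound in the setting of polygons. Adapting the terms of [GH12], we call an internal node an *endnode*, *pathnode* or *junction-node* if two, one or none of its children are leaves.

**Lemma 2.** *Every rooted tree with $k$ leaves can be transformed by a cheap schedule into a tree of height $O(\log k)$, and also into a linear tree.*

*Proof.* Suppose there are $a$ endnodes and $b$ pathnodes. Then $k=2a+b$, and there are $a-1$ junction-nodes. Each maximal chain of pathnodes lies directly above an endnode or junction-node, so there are fewer than $2a$ chains. We can therefore choose at least $b/2-a$ disjoint pairs of adjacent pathnodes.

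In one round, apply

$$((A,x)_e,y)\longrightarrow(A,(x,y)_e)\tag{2}$$

to all chosen pairs, where $x,y$ are their leaf children. The old cherries survive, so there are now at least $\max(a,b/2)\ge k/4$ cherries. Regard all cherries as leaves and repeat. After $O(\log k)$ repetitions a single leaf remains, and the actual tree has height $O(\log k)$. An operating edge lies above a cherry after its operation and is not used again in this phase.

To linearize this tree, order the children of each node and call the rightmost path the spine. In one round, apply (1) at every spine node whose left child is internal. These operating edges are node-disjoint. The largest height of a subtree hanging from the spine drops by one, so $O(\log k)$ rounds produce a linear tree. Each operating edge joins the spine and is not used again. ∎

**Lemma 3.** *Let $T,T'$ be rooted trees whose leaves are colored with at most three colors, each color occurring equally often in both. A cheap schedule transforms $T$ into a tree isomorphic to $T'$ as a leaf-colored rooted tree.*

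*Proof.* It suffices to reach, cheaply, a colored tree that depends only on the numbers of leaves of each color. We can then follow the corresponding schedule for $T'$ backwards.

By Lemma 2 we may assume that $T$ has height $O(\log k)$. Call the first color red and the other two blue. Process the internal nodes level by level, from the bottom. We maintain that a processed subtree containing both red and blue leaves has the form $(R,B)$, where $R$ and $B$ are the restrictions of the original subtree to its red and blue leaves. Subtrees that are entirely red or entirely blue stay unchanged.

If neither child of the current node is mixed, nothing has to be done. If exactly one is mixed, we use $((B_1,R_1),R_2)\to(B_1,(R_1,R_2))$ or its counterpart with the colors exchanged. If both are mixed, we use

$$((R_1,B_1),(R_2,B_2))\to(R_1,(B_1,(R_2,B_2)))\to(R_1,(R_2,(B_1,B_2)))\to((R_1,R_2),(B_1,B_2)).$$

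Only the two edges from the current node to its children are operated on. Hence a level takes three rounds, and each edge is used for only one node.

Restriction does not increase the height, so we can separate the other two colors inside $B$ in the same way. Finally we linearize each one-colored part by Lemma 2. ∎

### 3.2 Exchanging Sets of Edges

For a permutation $\sigma$ of the internal edges, let $\sigma T$ be the tree with edge $\sigma(e)$ in the place of $e$. If a schedule leads from $T$ to $L$, then renaming its edges by $\sigma$ gives a schedule from $\sigma T$ to $\sigma L$. By Lemma 2, the task of transforming $T$ into $\sigma T$ thus reduces to the same task for a linear tree, at the expense of two cheap schedules.

The following is the familiar pentagon swap (cf. [BLPV18]).

**Lemma 4.** *Two internal edges $e,f$ with a common node can be swapped, leaving everything else unchanged, by five operations on $e$ and $f$.*

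*Proof.* View the tree as unrooted. Five subtrees $A,B,C,D,E$ are attached to the path formed by $e$ and $f$. Describe a configuration by the pair cut off by $e$ and the pair cut off by $f$. Operating on $e$ and $f$ alternately gives

$$(AB,DE)\to(BC,DE)\to(BC,AE)\to(CD,AE)\to(CD,AB)\to(DE,AB).\qquad∎$$

Let $L$ be linear and let $F$ be a set of pairwise node-disjoint internal edges of $L$. One round of operations (2) puts every $e\in F$ above a cherry. Let $L_F$ be the resulting tree, with each of these cherries regarded as a leaf named $e$. The internal edges of $L_F$ are those of $L$ outside $F$.

**Lemma 5.** *Let $S$ be a schedule on $L_F$ after which the leaves of $F$ are paired up in cherries, and let $\tau$ swap the two edges of each pair. Then $L$ can be transformed into $\tau L$ with twice the rounds and cost of $S$, plus seven rounds that operate only on $F$.*

*Proof.* Perform the round that produces $L_F$, and then $S$. Call the full resulting tree $U$. The two edges of each pair now share a node, and different pairs are node-disjoint. By Lemma 4, five rounds transform $U$ into $\tau U$.

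Now undo $S$ and the first round, both renamed by $\tau$. This ends in $\tau L$. Since $S$ has no operating edge in $F$, the renaming does not change its cost. ∎

**Lemma 6.** *Let $P,Q$ be sets of internal edges of a rooted tree with $|P|=|Q|$. A cheap schedule puts the edges of $Q$, in some order, into the places of the edges of $P$. It restores the topology and the places of all edges outside the symmetric difference of $P$ and $Q$.*

*Proof.* We may assume that the tree is linear. Put $A=P\setminus Q$ and $B=Q\setminus P$, and match $A$ with $B$ arbitrarily. Two pairs *conflict* if an edge of one shares a node with an edge of the other. The internal edges form a path, so a pair has at most four conflicts. Divide the pairs greedily into five conflict-free classes and treat the classes in turn.

Within a class, first swap all pairs whose own two edges are adjacent, simultaneously, by Lemma 4. The edges of the remaining pairs form a node-disjoint set $F$. Color the leaves of $L_F$ according to whether they belong to $A$, to $B$ or to neither. By Lemma 3, a cheap schedule puts every $A$-leaf into a cherry with a $B$-leaf. Lemma 5 now exchanges $A\cap F$ with $B\cap F$ by a cheap schedule and leaves all other edges in place. ∎

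### 3.3 Sorting Leaves with Light Edges

We now reach the target topology, disregarding the final places of the edges. Fix a large constant $p_0$ such that $\lceil\sqrt{k\log k}\,\rceil\le k^{2/3}$ for all $k\ge p_0$, and assume for the moment that $p\ge p_0$.

A *$k$-instance* is a rooted tree with $k'\le k$ leaves whose internal edges are $1,\dots,k'-2$, together with a target topology. Put $W_k=w_1+\dots+w_{k-2}$, with $W_1=W_2=0$. Since the weights are sorted,

$$W_j/j\le W_k/k\qquad\text{for }j\le k.\tag{3}$$

A tree is in *$m$-block form* if it equals $(\cdots((G_1,G_2),G_3),\dots,G_h)$, where each *block* $G_i$ has $m$ leaves, except that the last may have fewer.

---

**Algorithm 1:** Light_Sort$(k)$

**Input:** A $k$-instance $T$ with target topology $T'$.
**Output:** A schedule from $T$ to a tree with topology $T'$.

If $k\le p$, use Theorem 1. Otherwise set $m=\max\big(p,\lceil\sqrt{k\log k}\,\rceil\big)$ and proceed as follows.

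1. Bring $T$ into $m$-block form with blocks $G_1,\dots,G_h$ by Lemma 3. Also compute a cheap schedule $S'$ that brings $T'$ into $m$-block form with blocks $G'_1,\dots,G'_h$. Whenever $G_i$ and $G'_j$ have common leaves, fix a rooted topology $Q_{ij}$ on these leaves, called a *piece*.
2. By a *sweep*, transform each $G_i$ into a tree that has its pieces $Q_{ij}$ as subtrees.
3. Let $s$ be the number of pieces, and consider the tree in which they are regarded as leaves. By Lemma 6, applied to the whole tree, make $1,\dots,s-2$ its internal edges. By Theorem 1, rearrange the pieces into a block form $H_1,\dots,H_h$, where $H_j$ consists of the pieces $Q_{ij}$ for all $i$.
4. By a second sweep, give each $H_j$ the topology $G'_j$.
5. Follow $S'$ backwards.

---

**Sweeping the Blocks.** A sweep first moves the lightest edges into the first block, by Lemma 6. This block is then an $m$-instance, and we call Light_Sort$(m)$ on it.

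Suppose that block $G_i$ has been treated and $i<h$. Its internal edges are $1,\dots,m-2$. Consider the subtree

$$Y_i=((Z,G_i),G_{i+1}),$$

where the earlier blocks together are regarded as one leaf $Z$. For $i=1$ take $Y_1=(G_1,G_2)$. Apply Lemma 6 inside $Y_i$ to fill $G_{i+1}$ with the lightest edges, and call Light_Sort$(m)$ on $G_{i+1}$.

**Lemma 7.** *Let $T\in\mathcal P(w)$ and $1\le p\le N$. Every topology on the same taxa can be reached from $T$ in $O(\frac np\log n)$ rounds at cost $O(\Phi_p(w))$.*

*Proof.* If $N<p_0$, Theorem 1 suffices. Otherwise Lemma 1(c) allows us to assume $p\ge p_0$. Root the tree and run Light_Sort$(n-1)$. By construction it reaches the target topology.

Let $\mathsf{cost}(k)$ and $\mathsf{rounds}(k)$ be the maxima over all $k$-instances. Theorem 1 gives

$$\mathsf{cost}(p)=O(W_p\log p),\qquad\mathsf{rounds}(p)=O(\log p).$$

*One call.* Let $k>p$ and $g=\lceil k/m\rceil$, so that $h\le g\le2k/m$. Steps 1 and 5 and the three applications of Lemma 6 to the whole tree are cheap. They take $O(\log k)$ rounds and cost $O(W_k)$.

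In step 3 we have $s\le k$ and $s\le g^2\le4k/\log k$. By (3), the application of Theorem 1 costs $O(W_s\log k)=O(W_k)$. It takes $O(\log k)$ rounds.

In a sweep, each $Y_i$ has at most $2m+1$ leaves, so each exchange takes $O(\log m)$ rounds. The edges $1,\dots,m-2$ take part in at most $g$ exchanges. Any other edge is internal to at most two of the trees $Y_i$. Indeed, this holds for an edge that keeps its place, and an edge displaced from $G_{i+1}$ lands in $G_i$ and is internal to no later $Y_j$. By (3), the exchanges cost $O(gW_m+W_k)=O(W_k)$ in total.

Since $\log k\le2\log m$, we obtain

$$\mathsf{cost}(k)\le2g\,\mathsf{cost}(m)+O(W_k),\qquad\mathsf{rounds}(k)\le2g\,\big(\mathsf{rounds}(m)+O(\log m)\big).\tag{4}$$

*The number of calls.* Let $n-1=k_0>k_1>\dots>k_J=p$ be the successive parameters. For $0<j<J$ we have $k_j=\lceil\sqrt{k_{j-1}\log k_{j-1}}\,\rceil\le k_{j-1}^{2/3}$. There are at most $K_j=\prod_{i<j}2\lceil k_i/k_{i+1}\rceil$ calls with parameter $k_j$, and

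$$\frac{K_{j+1}k_{j+1}\log k_{j+1}}{K_jk_j\log k_j}\le\Big(1+\frac{k_{j+1}}{k_j}\Big)\frac{2\log k_{j+1}}{\log k_j}.$$

For $j=J-1$ the right side is at most 4. For smaller $j$ it is $1+O(\log\log k_j/\log k_j)$. The numbers $\log k_{J-1},\dots,\log k_0$ grow by a factor of at least $3/2$ at each step, so these error terms have a bounded sum. Therefore

$$K_j=O\Big(\frac{n\log n}{k_j\log k_j}\Big)\qquad(0\le j\le J).\tag{5}$$

*The totals.* By (4) and (5), the number of rounds is

$$O\Big(\sum_{j=1}^JK_j\log k_j\Big)=O\Big(n\log n\sum_{j=1}^J\frac1{k_j}\Big)=O\Big(\frac np\log n\Big).$$

Using $W_{k_0}=W$ and $W_{k_j}\le k_jw_{k_j}$ for $j>0$, the cost is

$$O\Big(\sum_{j<J}K_jW_{k_j}+K_JW_p\log p\Big)=O\Big(W+n\log n\Big(w_p+\sum_{0<j<J}\frac{w_{k_j}}{\log k_j}\Big)\Big).$$

For $0<j<J$, Lemma 1(a) and $k_{j-1}\ge k_j^{3/2}$ give

$$\frac{w_{k_j}}{\log k_j}=O\Big(\sum_{k_j<i\le k_{j-1}-2}\frac{w_i}{i\log^2 i}\Big).$$

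These ranges of $i$ are disjoint and lie in $\{p+1,\dots,N\}$. Hence the cost is $O(\Phi_p)$. ∎

### 3.4 Sorting Edge-Permutations

It remains to put every internal edge in its prescribed place. Lemma 5 turns this into a problem about leaves. The edges of $F$ are unavailable as operating edges while that problem is solved, so $F$ must leave enough light edges free.

**Lemma 8.** *Let $T\in\mathcal P(w)$ and $1\le p\le N$. For every permutation $\sigma$ of the internal edges, $T$ can be transformed into $\sigma T$ in $O(\frac np\log n)$ rounds at cost $O(\Phi_p(w))$.*

*Proof.* We may assume that the tree is linear. For bounded $n$, Lemma 4 suffices. So let $n$ be large and, by Lemma 1(c), let $p\ge3$. Every permutation is a product of two involutions, so we may also assume that $\sigma$ swaps disjoint pairs of edges.

Say that two pairs conflict if an edge of one and an edge of the other share a node or have consecutive numbers. A pair has at most eight conflicts, so nine conflict-free classes suffice. We treat them in turn. Within a class, pairs of adjacent edges are swapped simultaneously by Lemma 4. Let $F$ consist of the edges of the remaining pairs.

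The edges of $F$ are node-disjoint, and $F$ contains no three consecutive numbers. Hence $L_F$ has $N'\ge\lfloor N/3\rfloor$ internal edges, and their sorted weights $w'$ satisfy

$$w'_i\le w_{3i}\qquad(i\le N/3).$$

View $L_F$ as a phylogeny on $n'=N'+3\le n$ taxa. Apply Lemma 7 with $p'=\lfloor p/3\rfloor$ to reach a topology in which each of our pairs is a cherry. This takes $O(\frac np\log n)$ rounds and costs $O(\Phi_{p'}(w'))$.

We claim that $\Phi_{p'}(w')=O(\Phi_p(w))$. The total weight of $w'$ is at most $W$, and $w'_{p'}\le w_p$. The terms with $i>\sqrt{n'}$ contribute $O(W)$ by Lemma 1(b). For $p'<i\le\sqrt{n'}$ we have $p<3i\le N$ and

$$\frac{w'_i}{i\log^2 i}=O\Big(\frac{w_{3i}}{3i\log^2(3i)}\Big).$$

This proves the claim. Lemma 5 now swaps all pairs of $F$ within the stated bounds. ∎

Applying Lemma 7 and then Lemma 8 gives the upper bound. By (5) there are polynomially many recursive calls, each of which takes polynomial time. No step refers to the weights except through the numbering.

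**Theorem 2.** *For all $w$, all $T_1,T_2\in\mathcal P(w)$ and all $1\le p\le N$, there is a schedule from $T_1$ to $T_2$ with $O(\frac np\log n)$ rounds and cost $O(\Phi_p(w))$. It can be computed in polynomial time from $p$ and the two edge-numbered trees.*

## 4 The Lower Bound

### 4.1 Counting Reachable Topologies

We show that even with unlimited use of $m$ edges, each further operation contributes only $O(\log(m+2))$ bits to a description of the result. For $m=0$ the proof is the encoding argument of [STT92].

**Lemma 9.** *There is an absolute constant $C$ with the following property. For every $T$ and $0\le m\le N$, at most $13^n(m+2)^{C(X+m+1)}$ topologies can be reached from $T$ by sequences with at most $X$ operations on edges numbered above $m$.*

*Proof.* Split each edge into two half-edges with permanent names, and fix an order on the names. An internal node is a triple of half-edges, and the set of triples determines the tree. An operation on $e$ *consumes* the two triples containing the halves of $e$. It *creates* two new triples by exchanging another member of the first with another member of the second. There are four such *variants*.

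Call a triple *marked* if it contains a half of one of the edges $1,\dots,m$, and *plain* otherwise. Let $M$ be the current set of half-edges in marked triples. Then $|M|\le6m$, and $M$ is determined by the plain triples. We distinguish three kinds of operations.

- A *hidden* operation has its operating edge among $1,\dots,m$. It consumes and creates only marked triples, so it changes neither the plain triples nor $M$.
- A *plain* operation consumes two plain triples. It also creates two plain triples.
- Every other operation is *special*.

Fix a sequence with at most $X$ plain and special operations. Label each plain triple, at the start or at its creation, as follows. If it will be consumed by a plain operation, the label gives the variant and points to the member that belongs to the operating edge. Otherwise the label is blank. There are $3\cdot4+1=13$ labels.

Call an edge *ready* if both its halves lie in plain triples whose labels point to them. We need two observations.

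First, let $e$ be ready. The first remaining operation that consumes one of its two triples is an operation on $e$, so it consumes both. All earlier operations involve other triples. We may therefore move this operation to the front of the remaining sequence, without changing any label or the final tree.

Second, suppose that no edge is ready. Then the first remaining non-hidden operation, if there is one, is special. If it were plain, its triples would already be present, because hidden operations create no plain triples. Its edge would then be ready.

We now describe the final tree to a decoder who knows $T$ and $m$ and keeps only the plain triples and their labels. It first receives the initial labels, for which there are at most $13^n$ possibilities. Then it repeats the following step.

- If some edge is ready, we move the operation on the lowest-numbered ready edge to the front. The decoder performs it, reading the variant from the labels, and receives the two new labels.
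- Otherwise we advance through the hidden operations at the front of the sequence, which do not affect the decoder's data. If the sequence ends, the decoder is told to stop. If not, a special operation follows. The decoder receives the one or two marked triples that it consumes, as lists of members of $M$ with the half of the operating edge first. It also receives the variant and the labels of any new plain triples. If one consumed triple is plain, the decoder finds it as the triple containing the other half of the operating edge.

In either case the decoder can update its data. There are at most $X+1$ steps. Each has at most $13^2+8\cdot13^2(6m)^6=(m+2)^{O(1)}$ possible messages.

Finally the decoder receives the partition of $M$ into triples in the final tree. This has at most $(6m)!=(m+2)^{O(m)}$ possibilities and determines the topology. ∎

### 4.2 Summing over Thresholds

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $w$ and all $T_1\in\mathcal P(w)$, all but a fraction $O(1/n)$ of the topologies have the following property. If $T_2\in\mathcal P(w)$ has this topology and $1\le p\le N$, then every schedule from $T_1$ to $T_2$ with $t$ rounds, where*

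$$(p-1)\,t\le c\,n\log n,$$

*costs at least $c\,\Phi_p(w)$.*

*Proof.* We may assume that $n$ is large. Choose the target uniformly among the $(2n-5)!!$ topologies. We prove three lower bounds on the cost.

*The term $W$.* A fixed partition of the taxa into parts of sizes $a$ and $n-a$, with $2\le a\le n/2$, is induced by an edge of the target with probability

$$\frac{(2a-3)!!\,(2n-2a-3)!!}{(2n-5)!!}\le\frac1{2n-5}.$$

The inequality holds because the expression is largest at $a=2$. An edge of $T_1$ whose partition is absent from the target must be operated on. By Markov's inequality, with probability at least $1-2/(2n-5)$ every transformation costs at least $W/2$.

*The term with $w_p$.* Let $X_m$ be the number of operations on edges numbered above $m$, and put $\gamma=1/(2C)$. For each $m\le\sqrt n$, Lemma 9 shows that at most $2^{\frac12n\log n+O(n)}$ topologies can be reached with $X_m\le\gamma n\log n/\log(m+2)$. On the other hand, $(2n-5)!!\ge2^{n\log n-O(n)}$. So, outside a fraction $2^{-\Omega(n\log n)}$ of targets, every transformation satisfies

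$$X_m\ge\frac{\gamma\,n\log n}{\log(m+2)}\qquad\text{for all }0\le m\le\sqrt n.\tag{6}$$

In $t$ rounds the edges $1,\dots,p-1$ perform at most $(p-1)t$ operations. If $c\le\gamma/2$, then (6) with $m=0$ leaves at least $\frac\gamma2n\log n$ operations on other edges. These cost at least $\frac\gamma2\,w_p\,n\log n$.

*The sum.* With $w_0=0$, the cost equals $\sum_{m=0}^{N-1}(w_{m+1}-w_m)X_m$. Writing each $w_i$ as a sum of consecutive differences and using Lemma 1(a), we get

$$\sum_{2\le i\le\sqrt n}\frac{w_i}{i\log^2 i}=O\Big(\sum_{0\le m\le\sqrt n}\frac{w_{m+1}-w_m}{\log(m+2)}\Big).$$

By (6), the cost is therefore $\Omega\big(n\log n\sum_{2\le i\le\sqrt n}w_i/(i\log^2 i)\big)$.

The terms of $\Phi_p$ with $i>\sqrt n$ contribute $O(W)$ by Lemma 1(b). Thus the three bounds together give cost $\Omega(\Phi_p)$. ∎

**Corollary 1.** *For every $w$, the diameter of $\mathcal P(w)$ under $d_{nni}$ is $\Theta(\Phi_1(w))$, with absolute constants.*

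*Proof.* Take $p=1$ in Theorems 2 and 3, so that the condition on $t$ is void. For bounded $n$ we have $\Phi_1=O(W)$. The first part of the last proof then supplies a target at distance at least $W/2$, since $2/(2n-5)<1$ for $n\ge4$. ∎

The table in Section 1.2 follows from Corollary 1 and Lemma 1. We work out the trade-off for its last row.

**Corollary 2.** *Suppose that $W=\Theta(n)$ and $w_i=\Theta(i/n)$ for $n/\log n\le i\le N/2$. There is a constant $C'$ such that for $t\ge C'\log n$, the least cost of a schedule with at most $t$ rounds, maximized over all pairs in $\mathcal P(w)$, is*

$$\Theta\Big(n+\frac{n\log^2 n}{t}\Big).$$

*Proof.* We have $w_i=O(1/\log n)$ for $i\le n/\log n$. By Lemma 1(a) and (b), the sum in $\Phi_p$ contributes $O(n)$. Hence $\Phi_p=\Theta(n+p\log n)$ for $p\le N/2$.

Take $p=\lceil\alpha\,n\log n/t\rceil$, with a large constant $\alpha$ in Theorem 2 and with $\alpha=c$ in Theorem 3. Both values are at most $N/2$ when $C'$ and $n$ are large. Bounded $n$ is handled as in Corollary 1. ∎

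The hypothesis holds with probability $1-o(1)$ for independent weights that are uniform on $(0,1)$ or exponential with mean 1. This follows from the law of large numbers and the Dvoretzky–Kiefer–Wolfowitz inequality, by which the empirical distribution function is within $n^{-1/3}$ of the true one with probability $1-o(1)$.

## 5 Good Edge-Pairs and Approximation

**Corollary 3.** *For $T_1,T_2\in\mathcal P(w)$ without good edge-pairs, the nni-distance can be approximated in polynomial time with ratio $O(\Phi_1/W)$. This ratio is always $O(\log n)$. It is $O(\log n/\log m)$ if $m\ge2$ internal edges have weight $O(W/(n\log n))$.*

*Proof.* Combine Theorem 2 with $d_{nni}\ge W$. For $i\le\sqrt n$ we have $w_i=O(W/n)$. So Lemma 1 gives, for every $1\le m\le N$,

$$\Phi_1=O\Big(w_m\,n\log n+\frac{W\log n}{\log(m+1)}\Big).\qquad∎$$

By Corollary 1, for no sequence $w$ can the worst-case cost be bounded by a smaller multiple of $W$, apart from a constant factor. For random weights we can also admit good edge-pairs.

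**Theorem 4.** *Fix two trees on the same taxa whose internal edges carry the same $N$ distinct names, and assume that they differ as named trees. Give each name an independent exponential weight of mean 1, used in both trees. A polynomial-time algorithm finds a transformation whose ratio of cost to $d_{nni}$ has expectation $O(1)$.*

*Proof.* Almost surely the weights are distinct, so every transformation must respect the names. Call a name *good* if its edge induces the same partition of the taxa and other names in both trees, and *bad* otherwise. This does not depend on the weights. Let $b\ge1$ be the number of bad edges and $W_B$ their total weight. Every bad edge must be operated on, so $d_{nni}\ge W_B$.

As in [DHJ+00], cut both trees at the good edges. The components correspond to each other. Indeed, contracting the bad edges gives the same tree in both cases, because a tree is determined by its partitions of the taxa. Each bad edge is contracted into the same node, because it lies on the same side of every good edge. Apply Theorem 2 with $p=1$ to each pair of components containing a bad edge. The total cost is $O(\Psi)$, where $\Psi$ is the sum of their values $\Phi_1$.

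In a component with $k$ internal edges, the $i$-th smallest weight has mean $\sum_{j=0}^{i-1}1/(k-j)$. This is $O(k^{-1/2})$ for $i\le\min(k,\sqrt{k+3})$. By Lemma 1(a) and (b), the mean of $\Phi_1$ for this component is $O(k+\sqrt k\log(k+3))=O(k)$. Hence $\mathbb E\Psi=O(b)$.

The quotient $\Psi/W_B$ depends only on the vector of bad weights divided by its sum. For independent exponential variables of equal mean, this vector is independent of the sum. Therefore

$$\mathbb E[\Psi/W_B]=\mathbb E\Psi/\mathbb EW_B=O(1).\qquad∎$$

## 6 Summary

For every multiset of edge-weights, the diameter of the weighted nni-distance is $\Theta(\Phi_1)$. The quantities $\Phi_p$ give the worst-case trade-off between cost and parallel rounds, up to constant factors in both. The logarithmic factor in the earlier bound $O(W\log n)$ is governed by the lightest edges, and it disappears when enough of them are light.

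Two questions remain. The first is whether schedules of cost $O(\Phi_p)$ can be computed on a PRAM in polylogarithmic time with nearly linear work. The second is to determine the leading constant of the diameter in cases where it is $\Theta(W)$, for example for $w_i=i/n$. We have made no attempt to optimize our constants.
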